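\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{invariant}{Invariant}

\title{Lower Bounds for Warm-Started Line Searches\\ with Bounded Step Size Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The approximately exact line search (AELS) of Fridovich-Keil and Recht starts next to the previous step size and pays one function evaluation for each factor $\beta$ that it moves. On smooth, strongly convex objectives with condition number $\kappa$, it takes $O(\kappa\log(1/\varepsilon))$ iterations, each after the first costing $O(\log\kappa)$ evaluations. We prove a tradeoff between these two bounds. For every $\gamma>1/2$ and small $\varepsilon$, steepest descent with any search that moves in this way and makes at most $q$ trials per iteration needs $\Omega(\beta^{\gamma q}\kappa\log(1/\varepsilon))$ iterations, in the worst case over all dimensions. More generally, if the step size never shrinks (respectively, never grows) by more than a factor $C$ in one iteration, the worst-case speedup over a constant step is at most $C^{1/2+o(1)}$ (respectively, $C^{3/4+o(1)}$). One objective of very large dimension is hard for all such step size sequences at once, so adaptivity, randomization and full knowledge of the objective do not help. For schedules fixed in advance and $C\le\kappa$, we combine our argument with a theorem of Jeong and Hong to find the optimal speedup, $C^{\gamma_*+o(1)}$ with $\gamma_*=1-\log_{1+\sqrt2}2\approx0.2136$.
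\end{abstract}

\section{Introduction}

Let $f:\R^n\to\R$ be $m$-strongly convex with $L$-Lipschitz gradient, and let $\kappa=L/m$. We study the minimization of $f$ by steepest descent,
\begin{align}\label{eq:gd}
x_{k+1}=x_k-t_k\nabla f(x_k),\qquad t_k>0 .
\end{align}

Fridovich-Keil and Recht \cite{aels} choose $t_k$ by \emph{approximately exact line search} (AELS). For a fixed $\beta\in(0,1)$, the search is warm started at $\beta^{-1}t_{k-1}$ and walks up or down by factors of $\beta$ until it brackets the minimizer along the line. Their Theorem~1 gives relative error $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ iterations. Their Theorem~2 charges at most $\log_{1/\beta}\kappa+O(1)$ function evaluations to each iteration after the first. This logarithm pays for the freedom to move the step size a long way in one iteration. They contrast that freedom with adaptive backtracking, whose step size grows by at most a factor $\beta^{-1}$. In their analysis, the limit on growth matters only while the method recovers from a poor initial step size.

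We ask whether a better search of the same kind could improve both theorems, using few evaluations in every iteration and far fewer than $\kappa$ iterations. Two facts suggest that it could. Step sizes alone can lower the exponent of $\kappa$ \cite{silver1}. On quadratics, moreover, the Chebyshev step sizes reach the optimal order $\sqrt\kappa$ \cite{young}, and when they are sorted, neighboring steps differ by a factor of at most $9$.

We show that it cannot. The proof uses only one of the following conditions, for some $C\ge1$:
\begin{align}
t_{k+1}&\le C\,t_k \quad\text{for all }k \qquad\text{(bounded growth)},\tag{G}\label{G}\\
t_{k+1}&\ge t_k/C \quad\text{for all }k \qquad\text{(bounded shrinkage)}.\tag{S}\label{S}
\end{align}
We construct an objective on which \emph{every} sequence satisfying \eqref{S} needs $\Omega(\kappa C^{-\gamma}\log(1/\varepsilon))$ iterations, for any fixed $\gamma>1/2$ and small $\varepsilon$. The same holds for \eqref{G} with $\gamma>3/4$. The first step is arbitrary, the objective need not decrease, and the steps may be chosen in hindsight. The dimension is finite but very large.

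For fixed $C$, the worst-case complexity over all dimensions is therefore $\Theta(\kappa\log(1/\varepsilon))$, the same as for the constant step $1/L$. This covers adaptive backtracking with any acceptance test, and every monotone sequence of step sizes. A search that walks as AELS does can lower the exponent of $\kappa$ only if it is allowed $\Omega(\log\kappa)$ trials in a single iteration. A power of $C$ must appear in such a bound, and we find the exact power for schedules fixed in advance.

\subsection{Outline}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:construction} describes the hard objective. Section~\ref{sec:prelim} fixes notation and quotes two known results. The lower bounds are stated in Section~\ref{sec:theory} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusions} lists what remains open.

\section{Related work}\label{sec:related}

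\paragraph{Line searches and adaptive rules}
The worst-case rate of exact line search is known exactly, and its iteration count is linear in $\kappa$ \cite{dkgt}. That result concerns one rule, and a quadratic attains it. Bounded growth is built into many other rules, including adaptive backtracking \cite{nesterov} and stochastic line searches \cite{paquette}. The rule of Malitsky and Mishchenko \cite{mm} also limits the growth of its step size. For these rules the limit is a tool for proving upper bounds. We ask what it costs.

\paragraph{Step size schedules}
The silver schedule of Altschuler and Parrilo \cite{silver1,silver2} needs $O(\kappa^{1-\gamma_*}\log(1/\varepsilon))$ iterations, where $1-\gamma_*\approx0.7864$; see also \cite{gsw,zj}. Divilkovskiy \cite{div} lowers the exponent to $40/51$ with adaptive or random step sizes. The silver schedule places its longest steps directly next to its shortest ones. Our results show that acceleration on the whole class requires unbounded jumps in both directions.

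\paragraph{Lower bounds}
The classical lower bound for first-order methods has order $\sqrt\kappa\log(1/\varepsilon)$ \cite{ny}. Ma and Chen \cite{machen} began a series of stronger bounds for schedules fixed in advance \cite{yeliu,liuye}, which led to the proof by Jeong and Hong \cite{jh} that the silver rate is optimal among them. In these works the objective is built after the schedule is known, and by \cite{div} the silver lower bound fails for adaptive rules. Lower bounds for deterministic rules with unknown smoothness constants appear in \cite{unknown}; they exploit what the rule has not yet observed. For the full class of rules that we treat, we know of no earlier bound above the classical one.

\paragraph{Borrowed ideas}
Marking some long steps and multiplying ratios of step size to waiting time is the approach of \cite{machen}. Counting the steps above each threshold, and finishing with an average over curvatures in $[m,2m]$, follows \cite{jh}. Chains that reveal one coordinate at a time \cite{ny} and Huber functions \cite{dt} are standard in worst-case examples, and summable weights over a family of hypotheses are standard in universal coding \cite{cover}. Our contribution has two parts. We give a chain that needs only a rough description of the step sizes, and we show that a bounded step size ratio gives it enough gain to pay for guessing that description.

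\section{Proposed construction}\label{sec:construction}

Multiplying $f$ by a constant rescales all step sizes and preserves \eqref{G} and \eqref{S}. In the construction and the proofs we therefore take
\[
L=m+4,\qquad m=\frac{4}{\kappa-1}.
\]
We assume $\kappa\ge5$, so that $m\le1$, $L\le5$ and $m\le5/\kappa$. For $\delta>0$ define the one-sided Huber function
\[
H_\delta(u)=\int_0^u\min\{\delta,\max\{v,0\}\}\,dv .
\]
It is convex with $1$-Lipschitz derivative, vanishes for $u\le0$, and lies between $0$ and $u^2/2$. For $u\ge\delta$ we have $H_\delta'(u)=\delta$ and $H_\delta(u)\ge\delta^2/2$.

\begin{definition}\label{def:chain}
A \emph{forecast} $\omega$ consists of an integer $R\ge0$, numbers $S_1,\dots,S_{R+1}\ge1$ and $\theta_1,\dots,\theta_R\ge1$, and integers $j_1,\dots,j_R\ge0$. Starting from $P_0=1$ and $b_0=0$, put
\begin{align}\label{eq:params}
E_i=e^{-2mS_i},\qquad \delta_i=\frac{E_iP_{i-1}}{2S_i},\qquad P_i=\frac{\delta_iE_i\theta_i}{2},\qquad b_i=j_iP_i ,
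\end{align}
where $i\le R+1$ in the first two formulas and $i\le R$ in the last two. The \emph{chain} of $\omega$ is
\[
g_\omega(z)=\frac m2\norm{z}^2+\sum_{i=1}^{R+1}H_{\delta_i}(z_{i-1}-b_{i-1}-z_i),\qquad z=(z_0,\dots,z_{R+1}),
\]
with initial point $z^0=(1,0,\dots,0)$.
\end{definition}

The map $z\mapsto(z_{i-1}-z_i)_i$ has norm at most $2$, so $g_\omega$ is $m$-strongly convex with $L$-Lipschitz gradient. Its minimum is $g_\omega(0)=0$, and $g_\omega(z^0)\le1$.

The forecast predicts that steps of total length less than $S_i$ are followed by a step of size at least $\theta_i$, and $j_i$ says more precisely when that step comes. During the wait, $z_i$ climbs toward the threshold $b_i$. The long step carries it past the threshold by $P_i$, and this overshoot drives the next coordinate. Ignoring $m$, each link multiplies the overshoot by about $\theta_i/S_i$.

A single step of size $T$ after a wait of length $T$ gains nothing. Under \eqref{G} or \eqref{S}, however, it has a neighbor of size at least $T/C$, with no wait between them. The pair gains a factor of about $T/C$.

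An adaptive rule can avoid any one forecast, so we run all forecasts in parallel.

\begin{definition}\label{def:mix}
Fix a horizon $K\ge1$ and $\eta\in(0,1/8)$, and let $a=(1-2^{-2\eta})/2$. Let $\Omega$ be the finite set of forecasts in which $R\le K$, every $S_i$ and $\theta_i$ is a power of two in $[1,2+K/m]$, and
\[
j_i\le J_i:=\lceil 2S_i/(E_i\theta_i)\rceil .
\]
Give each $\omega\in\Omega$ its own block of variables $x_\omega$, and define
\[
w_\omega=\prod_{i=1}^{R+1}aS_i^{-2\eta}\prod_{i=1}^{R}\frac{a\theta_i^{-2\eta}}{J_i+1},\qquad
G(x)=\sum_{\omega\in\Omega}w_\omega\,g_\omega\!\left(\frac{x_\omega}{\sqrt{w_\omega}}\right).
\]
The initial point has blocks $x_\omega=\sqrt{w_\omega}\,z^0$.
\end{definition}

The function $G$ has the same parameters $m$ and $L$, and its minimum is $0$. The sum of $aS^{-2\eta}$ over $S=1,2,4,\dots$ is $1/2$, so $\sum_\omega w_\omega\le\sum_{R\ge0}2^{-2R-1}<1$. Hence $G$ starts at a value of at most $1$. On each block, steepest descent on $G$ is a rescaled copy of steepest descent on $g_\omega$ with the same step sizes. Our hard objective is the direct sum of $G$ and two quadratics.

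\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
\begin{itemize}
\item $\mathcal F_{m,L}$ is the class of $m$-strongly convex functions with $L$-Lipschitz gradient, in all finite dimensions. The minimizer is $x_*$ and the minimum is $f_*$.
\item $\rho=1+\sqrt2$ and $\gamma_*=1-\log_\rho2$.
\item For step sizes $t_0,\dots,t_{N-1}$ and a threshold $T>0$,
\[
M(T)=\#\{k<N:t_k\ge T\},\qquad \Sigma(T)=\sum_{k<N}\min\{t_k,T\}=\int_0^TM(v)\,dv .
\]
\item $c$ and $D$ are positive constants that may change from line to line. They depend only on the exponent ($\gamma$ or $p$) in the statement at hand.
\end{itemize}

\subsection{Local line searches}

\begin{definition}\label{def:local}
A line search is \emph{local with budget $q$} if, in every iteration $k\ge1$, it makes at most $q$ trials and returns one of them, and each trial step size is within a factor $\beta^{-1}$ of $t_{k-1}$ or of an earlier trial in that iteration.
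\end{definition}

AELS stopped after $q$ trials is an example, whichever trial it returns. The definition does not restrict the first iteration or the information on which the search bases its decisions. A local search with budget $q$ satisfies both \eqref{G} and \eqref{S} with $C=\beta^{-q}$.

\subsection{Known results on schedules}
The next two lemmas are used only for Theorem~\ref{thm:schedule}.

\begin{lemma}[{Silver schedule \cite{silver2}; this form follows from \cite[Definition 2.7 and Theorem 3.1]{zj}}]\label{lem:silver}
Let $h^{(0)}$ be the empty list and $h^{(j+1)}=(h^{(j)},1+\rho^{j-1},h^{(j)})$. If $f$ is convex with $L$-Lipschitz gradient and minimizer $x_*$, then the $N=2^j-1$ step sizes $h^{(j)}/L$ give
\[
\frac L2\norm{x_N-x_*}^2+(\rho^j-1)(f(x_N)-f_*)\le\frac L2\norm{x_0-x_*}^2 .
\]
\end{lemma}

\begin{lemma}[{Jeong and Hong \cite[Theorem 2.2]{jh}}]\label{lem:jh}
Suppose that $\kappa>1$ and that fixed step sizes $t_0,\dots,t_{N-1}$ guarantee $\norm{x_N-x_*}^2\le\varepsilon\norm{x_0-x_*}^2$, with $\varepsilon<1$, for all $f\in\mathcal F_{m,L}$ and all $x_0$. Then $M(T)\le DN(LT)^{\gamma_*-1}$ for $0<T\le1/m$, where $D$ is an absolute constant.
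\end{lemma}

\section{Theoretical results}\label{sec:theory}

\subsection{Arbitrary step size rules}

\begin{theorem}\label{thm:main}
Fix either condition \eqref{S} and $\gamma>1/2$, or condition \eqref{G} and $\gamma>3/4$. There are $c\in(0,1)$ and $D>0$, depending only on $\gamma$, with the following property. For all $\kappa=L/m\ge5$, $C\ge1$ and $K\ge1$, there are $f\in\mathcal F_{m,L}$ and $x_0\ne x_*$ such that every sequence of positive step sizes satisfying the condition gives
\[
f(x_N)-f_*\ \ge\ c\,\exp\!\left(-\frac{D\,C^{\gamma}N}{\kappa}\right)(f(x_0)-f_*)\qquad\text{for all }N\le K .
\]
\end{theorem}

The objective is chosen before the step sizes. The bound therefore holds on every run of an adaptive or randomized rule, including a rule that knows $f$. With $C=1$ it covers all nondecreasing and all nonincreasing sequences.

No quadratic could serve as $f$ when $C\ge 9$ is fixed and $\kappa$ is large. The Chebyshev step sizes are the reciprocals of $m+(L-m)\sin^2\frac{(2j-1)\pi}{4N}$ for $j=1,\dots,N$. In this order they satisfy both \eqref{G} and \eqref{S} with $C=9$.

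\begin{corollary}\label{cor:convex}
Fix a condition and an exponent $\gamma$ as in Theorem~\ref{thm:main}. For all $L>0$, $C\ge1$ and $N\ge1$, there are a convex $f$ with $L$-Lipschitz gradient and a point $x_0\ne x_*$ such that every positive sequence satisfying the condition gives
\[
f(x_N)-f_*\ge \frac{c\,L\norm{x_0-x_*}^2}{C^\gamma N}.
\]
\end{corollary}

\subsection{Iterations versus function evaluations}

\begin{corollary}\label{cor:budget}
For each $\gamma>1/2$ there are $c,\varepsilon_0>0$ with the following property. For all $\kappa\ge5$, $\beta\in(0,1)$, $q\ge1$ and $0<\varepsilon\le\varepsilon_0$, there are $f\in\mathcal F_{m,L}$ and $x_0$ on which every local line search with budget $q$ needs at least
\[
c\,\beta^{\gamma q}\,\kappa\ln(1/\varepsilon)
\]
iterations to reach $f(x_N)-f_*\le\varepsilon(f(x_0)-f_*)$.
\end{corollary}

Fix $\beta$ and $\alpha>0$, and let the budget depend on $\kappa$. By Corollary~\ref{cor:budget}, a guarantee of $O(\kappa^{1-\alpha}\log(1/\varepsilon))$ iterations requires
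\[
q\ge(2\alpha-o(1))\log_{1/\beta}\kappa .
\]
Thus a local search cannot improve Theorem~1 of \cite{aels} by a power of $\kappa$ while reducing the per-iteration cost in Theorem~2 of \cite{aels} to $o(\log\kappa)$. Reaching the order $\sqrt\kappa$ would require all of that cost, to leading order.

Adaptive backtracking may make any number of downward trials, so it has no fixed budget. It does satisfy \eqref{G} with $C=\beta^{-1}$. By Theorem~\ref{thm:main}, no replacement for its Armijo test improves the order $\kappa\log(1/\varepsilon)$.

\subsection{Schedules fixed in advance}

\begin{theorem}\label{thm:schedule}
Let $\gamma>\gamma_*$, $\kappa\ge5$, $1\le C\le\kappa$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ depends only on $\gamma$. Consider fixed positive step sizes $t_0,\dots,t_{N-1}$ that guarantee $\norm{x_N-x_*}^2\le\varepsilon\norm{x_0-x_*}^2$ for all $f\in\mathcal F_{m,L}$ and all $x_0$.
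\begin{enumerate}
\item If they satisfy \eqref{G} or \eqref{S}, then $N\ge c\,\kappa\,C^{-\gamma}\ln(1/\varepsilon)$.
\item Some such schedule satisfies both \eqref{G} and \eqref{S} and has $N\le8\,\kappa\,C^{-\gamma_*}\ln(1/\varepsilon)$.
\end{enumerate}
\end{theorem}

Part 2 is a direct consequence of the silver schedule, and part 1 is the new statement. Part 2 also shows that Theorem~\ref{thm:main} fails for $\gamma<\gamma_*$.

\section{Proofs of theoretical results}\label{sec:proofs}

Throughout, $t_0,\dots,t_{N-1}$ are positive and $N\le K$. We write $z^k$ for the iterates on a chain.

\subsection{Amplification along a chain}

A \emph{marking} is a set of indices $0\le k_1<\dots<k_R<N$. Put $k_0=-1$ and $k_{R+1}=N$, and define the \emph{gaps}
\[
s_i=\sum_{k_{i-1}<k<k_i}t_k,\qquad 1\le i\le R+1 .
\]
The marking is \emph{admissible} if every unmarked step is at most $1/(2m)$ and, for each $1\le i\le R$, at least one of $s_i$ and $s_{i+1}$ is zero.

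Fix an admissible marking. For $k_{i-1}<k\le k_i$ let
\[
\pi_k=\prod_{k_{i-1}<l<k}(1-mt_l),\qquad \tau_k=\sum_{k_{i-1}<l<k}t_l,\qquad
\tilde\tau_k=\sum_{k_{i-1}<l<k}t_l\pi_l=\frac{1-\pi_k}{m}.
\]
Since $1-u\ge e^{-2u}$ on $[0,1/2]$, we have $e^{-2ms_i}\le\pi_k\le1$ and $0\le\tilde\tau_k\le\tau_k\le s_i$. A forecast with the same $R$ is \emph{correct} if, for all indices at which these are defined,
\[
S_i\ge1+s_i,\qquad \theta_i\le t_{k_i},\qquad j_i=\lceil2\tilde\tau_{k_i}/(E_i\theta_i)\rceil .
\]
By \eqref{eq:params}, the last condition gives
\begin{align}\label{eq:threshold}
\delta_i\tilde\tau_{k_i}\le b_i\le\delta_i\tilde\tau_{k_i}+P_i,\qquad\text{and $b_i=0$ if $s_i=0$.}
\end{align}

\begin{invariant}\label{inv}
On the chain of a correct forecast, for $1\le i\le R+1$ and $k_{i-1}<k\le k_i$,
\begin{align}\label{eq:inv}
z_{i-1}^k\ge\pi_k(b_{i-1}+P_{i-1})-\tau_k\delta_i,\qquad z_i^k=\delta_i\tilde\tau_k,\qquad z_l^k=0\quad(l>i).
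\end{align}
Moreover, $z_{i-1}^k-b_{i-1}-z_i^k\ge\delta_i$.
\end{invariant}

\begin{proof}
Write $F_l=H'_{\delta_l}(z_{l-1}-b_{l-1}-z_l)\in[0,\delta_l]$, with $F_0=F_{R+2}=0$. A step of size $t$ acts by
\begin{align}\label{eq:update}
z_l\leftarrow(1-mt)z_l+t(F_l-F_{l+1}).
\end{align}
We use induction on $k$. At $k=0$, \eqref{eq:inv} describes the initial point. Assume \eqref{eq:inv} at time $k$, where $k_{i-1}<k\le k_i$.

First, $\pi_kb_{i-1}=b_{i-1}$. Indeed, if $i=1$ or $s_{i-1}=0$, then $b_{i-1}=0$. Otherwise admissibility gives $s_i=0$, so $\pi_k=1$. Using $\pi_k\ge E_i$, we obtain
\[
z_{i-1}^k-b_{i-1}-z_i^k\ge E_iP_{i-1}-2s_i\delta_i=2(S_i-s_i)\delta_i\ge\delta_i .
\]
This proves the last claim at time $k$ and shows that $F_i=\delta_i$.

Next, $F_l=0$ for all $l>i$. This is trivial if $i=R+1$. If $i\le R$, it holds because $z_i^k\le b_i$ by \eqref{eq:threshold}, the later coordinates vanish, and all thresholds are nonnegative. So if $k<N$, the coordinates after $z_i$ remain zero, and
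\begin{align}\label{eq:climb}
z_i^{k+1}=z_i^k+t_k(\delta_i-mz_i^k)=\delta_i(\tilde\tau_k+t_k\pi_k).
\end{align}
This holds however large $t_k$ is.

Suppose that $k<k_i$. Then \eqref{eq:climb} says $z_i^{k+1}=\delta_i\tilde\tau_{k+1}$. Also $0\le1-mt_k\le1$ and $F_{i-1}\ge0$, so \eqref{eq:update} gives
\[
z_{i-1}^{k+1}\ge(1-mt_k)z_{i-1}^k-t_k\delta_i\ge\pi_{k+1}(b_{i-1}+P_{i-1})-\tau_{k+1}\delta_i .
\]
Suppose instead that $k=k_i<N$. Then \eqref{eq:climb}, \eqref{eq:params} and \eqref{eq:threshold} give
\[
z_i^{k+1}\ge\delta_i\tilde\tau_{k_i}+\delta_i\theta_iE_i=\delta_i\tilde\tau_{k_i}+2P_i\ge b_i+P_i .
\]
Since the later coordinates are zero, this is \eqref{eq:inv} at time $k+1$ with $i+1$ in place of $i$.
\end{proof}

\begin{lemma}\label{lem:amp}
There is $c_0\in(0,1)$, depending only on $\eta$, with the following property. Take an admissible marking and numbers $u_i$ with $1\le u_i\le\min\{t_{k_i},1/m\}$. For $\chi\in\{0,1\}$ put
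\[
A_\chi=\prod_{i=1}^{R+1}\frac{c_0\,e^{-10ms_i}}{(1+s_i)^{1+\eta}}\ \prod_{i=1}^{R}\frac{u_i^{1-\eta}}{(1+s_i/u_i)^{\chi/2}} .
\]
Then some $\omega\in\Omega$ has $g_\omega(z^N)\ge A_0^2$, and $G(x_N)\ge A_1^2$.
\end{lemma}

\begin{proof}
Choose powers of two $S_i\in[1+s_i,2(1+s_i))$ and $\theta_i\in(u_i/2,u_i]$, and choose $j_i$ so that the forecast $\omega$ is correct. We have $s_i\le K/(2m)$, $\theta_i\le1/m$ and $\tilde\tau_{k_i}\le S_i$, so $\omega\in\Omega$. Invariant~\ref{inv} with $i=R+1$ and $k=N$ gives $g_\omega(z^N)\ge\delta_{R+1}^2/2$. Since $P_i=P_{i-1}E_i^2\theta_i/(4S_i)$,
\begin{align}\label{eq:onechain}
\sqrt{g_\omega(z^N)}\ \ge\ \prod_{i=1}^{R+1}\frac{E_i^2}{4S_i}\ \prod_{i=1}^R\theta_i .
\end{align}
Because $m\le1$ and $u_i\ge1$,
\[
E_i^2\ge E_i^{5/2}\ge e^{-10}e^{-10ms_i},\qquad J_i+1\le2+\frac{2S_i}{E_i\theta_i}\le\frac{10(1+s_i/u_i)}{E_i}.
\]
Take $c_0=ae^{-10}/51$. The first claim follows from \eqref{eq:onechain} and the first of these estimates. For the second claim, every block of $G$ is nonnegative, so $G(x_N)\ge w_\omega g_\omega(z^N)$. Multiply \eqref{eq:onechain} by $\sqrt{w_\omega}$ and use both estimates.
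\end{proof}

The factors $(1+s_i/u_i)^{-1/2}$ in $A_1$ are the cost of guessing when each marked step occurs.

\subsection{Counting long steps}

\begin{lemma}\label{lem:count}
Fix one of the following three sets of assumptions, with its values of $p_0$ and $\chi$:
\begin{center}
\begin{tabular}{cllcc}
case & step sizes & final value & $p_0$ & $\chi$\\ \hline
(a) & \eqref{G} & $G(x_N)\le3$ & $3/2$ & $1$\\
(b) & \eqref{S} & $G(x_N)\le3$ & $1$ & $1$\\
(c) & \eqref{G} or \eqref{S} & $g_\omega(z^N)\le3$ for all $\omega\in\Omega$ & $1$ & $0$
\end{tabular}
\end{center}
Here $p>p_0$, and Definition~\ref{def:mix} is used with $\eta=(1-p_0/p)/8$. Put $D_0=e\,c_0^{-3/\eta}$ and $T_1=\min\{D_0C^p,1/m\}$. Then
\[
m\,\Sigma(1/m)\le D\,\bigl(m\,\Sigma(T_1)+1\bigr).
\]
\end{lemma}

\begin{proof}
We first show that
\begin{align}\label{eq:count}
M(T)\le D\left(1+\frac{\Sigma(T)}{T^{1+\eta}}+m\,\Sigma(T)\right)\qquad\text{for }D_0C^p\le T\le\frac1{2m}.
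\end{align}
Call a step \emph{long} if it is at least $T$. Write $M=M(T)$ and assume $M\ge1$. Mark every long step, with $u_i=T$. Also mark, with $u_i=T/C\ge1$, the following \emph{neighbors}.
\begin{itemize}
\item Under \eqref{G}, a neighbor is a step that is not long and directly precedes a long step. The gap before each long step and the gap after each neighbor are zero. So a nonzero gap precedes a neighbor or is the last gap.
\item Under \eqref{S}, a neighbor is a step that is not long and directly follows a long step. The gap after each long step and the gap before each neighbor are zero. So a nonzero gap follows a neighbor or is the first gap. The marked step after it, if there is one, is long.
\end{itemize}
In both cases each neighbor has size at least $T/C$, and the marking is admissible. If there are $r$ neighbors, then $r\le M$ and $R+1\le3M$. At most $r+1$ gaps are nonzero, and $\sum_is_i\le\Sigma(T)$.

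Let $X=T^{1+\eta}$. For $0<u\le X$ we have $1+s/u\le(X/u)e^{s/X}$. For a nonzero gap this gives
\[
(1+s_i)^{1+\eta}\le T^{1+3\eta}e^{2s_i/X},\qquad
(1+s_i/u_i)^{\chi/2}\le C^{p_0-1}T^{\eta}e^{s_i/X}\quad(i\le R).
\]
The second estimate uses $u_i\ge T/C$ in case (a) and $u_i=T$ in case (b), and is trivial in case (c). Hence the denominators in $A_\chi$ have product at most
\[
(T^{1+4\eta}C^{p_0-1})^{r+1}e^{3\Sigma(T)/X}.
\]
The factors $u_i^{1-\eta}$ have product at least $T^{(1-\eta)M}(T^{1-\eta}/C)^r$. Since $\eta<1/8$ and $C\le T$, we also have $T^{1+4\eta}C^{p_0-1}\le T^2$. Lemma~\ref{lem:amp} now yields
\[
\sqrt3\ \ge\ A_\chi\ \ge\ c_0^{3M}\,T^{(1-\eta)M-2}\,(T^{5\eta}C^{p_0})^{-r}\,e^{-3\Sigma(T)/X-10m\Sigma(T)} .
\]
Our range of $T$ gives $C^{p_0}\le T^{p_0/p}=T^{1-8\eta}$ and $c_0^3\ge T^{-\eta}$. With $r\le M$, it follows that
\[
\sqrt3\ \ge\ T^{\eta M-2}\,e^{-3\Sigma(T)/X-10m\Sigma(T)} .
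\]
Taking logarithms and using $\ln T\ge1$ proves \eqref{eq:count}.

Note that $\Sigma(1/m)\le2\Sigma(T)$ whenever $T>1/(2m)$. This proves the lemma if $T_1>1/(2m)$. Otherwise $T_1=D_0C^p$, and for each $T\in\{T_1,2T_1,4T_1,\dots\}$ with $T\le1/(2m)$, \eqref{eq:count} gives
\[
\Sigma(2T)\le\Sigma(T)+TM(T)\le(1+DT^{-\eta}+DmT)\,\Sigma(T)+DT .
\]
Over these thresholds, $\sum T^{-\eta}\le(1-2^{-\eta})^{-1}$ and $\sum T\le1/m$. The product of the multipliers is therefore bounded by a constant. Iterating gives $\Sigma(T')\le D(\Sigma(T_1)+1/m)$ at the first threshold $T'>1/(2m)$, and the lemma follows.
\end{proof}

\subsection{Two quadratics}

Let $\Pi(\lambda)=\prod_{k<N}(1-t_k\lambda)$. The first estimate below is a form of the classical Bernstein--Walsh inequality.

\begin{lemma}\label{lem:quad}
Let $1\le T\le1/m$. There are probability measures $\nu_1,\nu_2$ on $[m,L]$, independent of $N$ and of the step sizes, such that
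\[
\int\Pi^2\,d\nu_1\ge\exp\!\left(\frac{\Sigma(T)}{T}-\frac{3N}{\sqrt T}\right),\qquad
\int\Pi^2\,d\nu_2\ge\exp\bigl(-32\,m\,\Sigma(1/m)\bigr).
\]
For $l=1,2$ there are a quadratic $Q_l\in\mathcal F_{m,L}$ with minimum $0$ and an initial point such that $Q_l(x_0)=1$ and $Q_l(x_N)=\int\Pi^2\,d\nu_l$ for all step sizes and all $N\le K$.
\end{lemma}

\begin{proof}
The map $\lambda(\zeta)=m+2-\zeta-\zeta^{-1}$ sends the unit circle onto $[m,L]$. Choose $y>0$ with $\lambda(e^{-y})=-1/T$. Then $y^2\le2(\cosh y-1)=m+1/T\le2/T$. Let $\nu_1$ be the image under $\lambda$ of the Poisson measure of the point $e^{-y}$. Since $\zeta^N\Pi(\lambda(\zeta))$ is a polynomial in $\zeta$, the Poisson formula and the Cauchy--Schwarz inequality give
\[
\int\Pi^2\,d\nu_1\ge e^{-2Ny}\,\Pi(-1/T)^2=e^{-2Ny}\prod_{k<N}(1+t_k/T)^2 .
\]
The first bound follows from $2y\le3/\sqrt T$ and $2\ln(1+u)\ge\min\{u,1\}$.

Let $\nu_2$ be uniform on $[m,2m]$, and put $\psi(u)=\int_1^2\ln|1-uv|\,dv$. For $u\le1/4$ we have $\psi(u)\ge-4u$. The integral of $\ln|v|$ over any interval of length one is at least $-1-\ln2$, so for $u\ge1/4$ we have $\psi(u)\ge\ln u-1-\ln2\ge-4$. Thus $\psi(u)\ge-16\min\{u,1\}$. Jensen's inequality gives $\int\Pi^2\,d\nu_2\ge\exp(2\sum_k\psi(mt_k))$, which implies the second bound.

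Finally, Gaussian quadrature for $\nu_l$ provides $K+1$ nodes $\lambda_i\in[m,L]$ and positive weights $v_i$ that integrate all polynomials of degree at most $2K$ exactly. Let $Q_l$ be the diagonal quadratic with curvatures $\lambda_i$, and start coordinate $i$ at $\sqrt{2v_i/\lambda_i}$. Then $Q_l(x_N)=\sum_iv_i\Pi(\lambda_i)^2=\int\Pi^2\,d\nu_l$.
\end{proof}

\subsection{Arbitrary step size rules}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p=2\gamma$. Use case (a) of Lemma~\ref{lem:count} for \eqref{G} and case (b) for \eqref{S}; in both cases $p>p_0$. This fixes $\eta$, $G$ and $T_1\in[1,1/m]$. Take $Q_1$ and $Q_2$ from Lemma~\ref{lem:quad} with $T=T_1$. Let $f$ be the sum of $G$, $Q_1$ and $Q_2$ on separate blocks of variables. Then $f\in\mathcal F_{m,L}$, $f_*=0$ and $2\le f(x_0)\le3$. Nothing in this choice depends on the step sizes.

Fix step sizes satisfying the condition, and $N\le K$. If $f(x_N)>3$ there is nothing to prove. Otherwise each of the three blocks has value at most $3$. The block $Q_1$ gives
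\[
\Sigma(T_1)\le3N\sqrt{T_1}+T_1\ln3 .
\]
The block $G$ satisfies the assumption of Lemma~\ref{lem:count}. Since $mT_1\le1$, $\sqrt{T_1}\le\sqrt{D_0}\,C^\gamma$ and $m\le5/\kappa$, that lemma gives
\[
m\,\Sigma(1/m)\le D\left(\frac{C^\gamma N}{\kappa}+1\right).
\]
The block $Q_2$ then gives
\[
f(x_N)\ge e^{-32m\Sigma(1/m)}\ge c\,e^{-DC^\gamma N/\kappa}f(x_0).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
Apply Theorem~\ref{thm:main} with $K=N$ and $\kappa=5C^\gamma N$, and use $f(x_0)-f_*\ge\frac{L}{2\kappa}\norm{x_0-x_*}^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
The search satisfies \eqref{S} with $C=\beta^{-q}$. With the constants of Theorem~\ref{thm:main}, take $\varepsilon_0=c^2$, and choose the horizon $K$ larger than $N_0=\kappa\ln(1/\varepsilon)/(2DC^\gamma)$. For $N<N_0$, the relative error exceeds $c\sqrt\varepsilon\ge\varepsilon$.
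\end{proof}

\subsection{Schedules fixed in advance}

\begin{proof}[Proof of Theorem~\ref{thm:schedule}]
For part 1, take $K=N$. The guarantee applies to every chain, so $g_\omega(z^N)\le\frac L2\norm{z^N}^2\le3$ for all $\omega$. Case (c) of Lemma~\ref{lem:count} therefore applies with $p=\gamma/\gamma_*>1$. By Lemma~\ref{lem:jh},
\[
\Sigma(T_1)=\int_0^{T_1}M(v)\,dv\le DNT_1^{\gamma_*}\le DNC^\gamma .
\]
The guarantee also applies to the one-dimensional quadratics $\lambda x^2/2$ with $\lambda\in[m,L]$, so $\Pi^2\le\varepsilon$ on $[m,L]$. Lemmas~\ref{lem:quad} and~\ref{lem:count} give
\[
\varepsilon\ge e^{-32m\Sigma(1/m)}\ge c\,e^{-DC^\gamma N/\kappa}.
\]
Part 1 follows with $\varepsilon_0=\min\{c^2,1/e\}$.

For part 2, choose $j\ge1$ with $\rho^{j-1}\le C<\rho^j$, and repeat the list $h^{(j)}/L$. The entries of $h^{(j)}$ lie between $\sqrt2$ and $1+\rho^{j-2}\le\sqrt2\rho^{j-1}$, so \eqref{G} and \eqref{S} hold. One period has fewer than $2^j\le2C^{1-\gamma_*}$ steps. We have $\rho^j-1\ge C/2$, so by Lemma~\ref{lem:silver} and strong convexity, each period divides $\norm{x-x_*}^2$ by at least
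\[
1+\frac{C}{2\kappa}\ge e^{C/(3\kappa)}.
\]
It therefore suffices to run $\lceil3(\kappa/C)\ln(1/\varepsilon)\rceil\le4(\kappa/C)\ln(1/\varepsilon)$ periods.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

AELS pays a logarithmic number of function evaluations for the freedom to move its step size far in one iteration. In the worst case over all dimensions, a local search needs this freedom to improve on $\kappa\log(1/\varepsilon)$ iterations by any power of $\kappa$. A fixed limit on either the growth or the shrinkage of the step size confines every rule to a constant-factor gain.

The results have three limits. First, the ratio bound must hold in every iteration. It cannot be replaced by an average: the entry $1+\rho^{i-1}$ occurs $2^{j-1-i}$ times in $h^{(j)}$, so the mean of $|\ln(t_{k+1}/t_k)|$ along the silver schedule is bounded. Second, the dimension in Theorem~\ref{thm:main} is at least exponential in the horizon, and we treat only exact gradient directions. Third, for arbitrary rules we locate the best exponent of $C$ only in $[\gamma_*,1/2]$ under \eqref{S} and in $[\gamma_*,3/4]$ under \eqref{G}. We do not know whether these two exponents are equal.

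\end{document}
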